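\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\nb}{nb}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Shortest Paths in Budget-Limited Market Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A budget-limited trader pushes the price in a market scoring rule only part of the way to her belief. Fortnow and Sami showed that, with three or more outcomes, she cannot always be made to push it in a straight line. We ask whether her route is nevertheless a shortest path in some metric. We consider continuously differentiable, strictly proper rules, and interior prices and beliefs. On three or more outcomes, such a metric exists if and only if the rule is logarithmic. Nothing is assumed about the metric, not even continuity.

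For markets that forecast the mean of a finite-valued vector, a metric can exist only if every two-dimensional face of the outcome polytope is a triangle or a parallelogram. Among simple polytopes, exactly the products of simplices admit a rule with such a metric. Finally, on three or more outcomes, the logarithmic rule is the only one that always keeps the price inside the tropical convex hull of the traders' beliefs, and no rule confines it to a smaller closed set.
\end{abstract}

\section{Introduction}
A prediction market turns the bets of its participants into a forecast. In Hanson's market scoring rule~\cite{Han03}, each trader may replace the current forecast by another, and is paid the resulting change in a proper score. A risk-neutral trader with enough money replaces it by her own belief. A trader who cannot cover the worst-case loss of that move stops earlier, at a point that depends on her budget.

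With three outcomes, the stopping point can look strange. Suppose that three candidates are priced at $(20\%,30\%,50\%)$ under the logarithmic rule, and a trader believes $(50\%,40\%,10\%)$. With a small budget she backs only the first candidate. The price of the second falls, although she thinks it is already too low. As her budget grows, that price drops to about $25.5\%$ before turning around and rising to $40\%$. Fortnow and Sami~\cite{FS12} proved that bends of this kind cannot be designed away: no differentiable, quasiconcave scoring rule makes every budget-limited trader move in a straight line towards her belief.

A bend, however, need not be a detour. That depends on how the distance between forecasts is measured, and different users of a forecast measure it differently:
\begin{itemize}
\item An insurer may care about the largest error in the probability of an event.
\item A statistician may care about how hard two forecasts are to tell apart from samples.
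\item A bookmaker may care about the largest factor by which the odds between two outcomes are wrong.
\end{itemize}
By the last measure, our trader wastes no motion. The initial odds differ from hers by a factor of at most $12.5$. The two legs of her route change the odds by factors of at most $15/8$ and $20/3$, whose product is exactly $12.5$. This suggests giving the designer a free choice of geometry. For which scoring rules is there \emph{any} metric in which budget-limited traders always follow shortest paths to their beliefs?

Our main result, Theorem~\ref{thm:log}, answers this for strictly proper, continuously differentiable rules on full-support distributions over three or more outcomes. The logarithmic rule has such a metric, and no other rule does. In particular, no metric, however irregular, makes the routes taken under the quadratic or the spherical rule shortest paths.

We then consider markets for the mean of a multi-dimensional outcome, under the same assumptions on the rule. Here the shape of the outcome set can exclude all rules at once (Theorem~\ref{thm:multi}). In the plane, a suitable rule and metric exist exactly when the convex hull of the outcomes is a triangle or a parallelogram. So they exist for two binary events, where straight-line movement is impossible~\cite{FS12}. They do not exist for the first two moments of a quantity with four or more possible values.

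One attraction of straight-line movement is that the price would remain a mixture of the traders' beliefs. Theorem~\ref{thm:hull} identifies the best available substitute in multi-outcome markets. Under each of our rules, suitable budgets bring the price arbitrarily close to any \emph{tropical} mixture of the beliefs, in which the weighted sum is replaced by a weighted coordinatewise maximum. With three or more outcomes, only the logarithmic rule never lets the price go further.

Section~\ref{sec:related} reviews earlier work, and section~\ref{sec:model} sets out the model. Section~\ref{sec:necessary} contains the main argument, which derives a local condition on the rule from the existence of a metric. We apply it to multi-outcome events in section~\ref{sec:log} and to multi-dimensional events in section~\ref{sec:multi}. Section~\ref{sec:hull} treats sequences of traders, and section~\ref{sec:discussion} discusses variants and open questions.

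\subsection{Related Work}\label{sec:related}
We use the budget model of Fortnow and Sami~\cite{FS12}. The closest later work is by Devanur, Dud\'ik, Huang and Pennock~\cite{DDHP15}. They characterize optimal budget-limited trades, describe how the price moves as the budget grows, and rederive the straight-line impossibility. They also give sufficient conditions for two like-minded traders to have the same effect as one trader with their combined budget. Our Lemma~\ref{lem:kkt} is their optimality lemma in scoring-rule form, and the perpendiculars of section~\ref{sec:necessary} are theirs. To our knowledge, it has not been asked whether the resulting paths are shortest paths of a metric. Nueve and Waggoner~\cite{NW25} study the same budget constraint experimentally in a different market design.

Friedman~\cite{Fri83} called a scoring rule effective if the expected score decreases with the distance between report and belief in some metric, and showed that the quadratic and spherical rules are effective. Nau~\cite{Nau85} showed that the logarithmic rule is not effective for any metric. Our criterion reverses all three verdicts. The logarithmic rule has other characterizations, notably Hanson's~\cite{Han07} by the requirement that conditional bets leave the probability of the conditioning event unchanged. The last step of our proof is of that kind. The main work is to extract such a property from an arbitrary metric.

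Tropical convex hulls are studied by Develin and Sturmfels~\cite{DS04}, and their connection with Hilbert's projective metric by Cohen, Gaubert and Quadrat~\cite{CGQ04}. The positive half of Theorem~\ref{thm:log} combines this familiar geometry with a routine computation of the optimal trade. That budget-limited bettors produce prices unlike averages of their beliefs is known from the equilibrium models of Eisenberg and Gale~\cite{EG59} and Manski~\cite{Man06}.

\section{Model}\label{sec:model}
\paragraph*{Outcomes and Distributions}
The outcomes form a finite set $\Omega\subset\R^k$ whose convex hull $M$ has nonempty interior $\Delta$. Prices and beliefs are points of $\Delta$, interpreted as expected values of the outcome. An \emph{unrestricted $n$-outcome market} is the case in which $\Omega$ consists of the unit vectors $e_1,\dots,e_n$, with their affine hull identified with $\R^{n-1}$. Then $\Delta$ is the set of distributions of full support.

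For $y\ne0$, let $F(y)$ be the face of $M$ on which $x\mapsto y\cdot x$ is smallest. We say that $y$ is \emph{constant on} a face if this function is.

\paragraph*{Scoring Rules}
A scoring rule pays $S(r,\omega)$ for report $r$ and outcome $\omega$. We take it to be affine in $\omega$, as is standard for forecasts of a mean; in an unrestricted market this is automatic. The expected score under belief $p$ is then $S(r,p)$.

\medskip\noindent\textbf{Assumptions:} Throughout, a \emph{rule} is strictly proper and continuously differentiable in the report. Equivalently~\cite{Sav71},
\[
S(r,x)=G(r)+s(r)\cdot(x-r),\qquad s=\nabla G,
\]
where $G$ is strictly convex and twice continuously differentiable on $\Delta$. We write $H(r)$ for the Hessian of $G$. The gradient of $S(\cdot,x)$ at $r$ is $H(r)(x-r)$. The divergence $D(p,r)=S(p,p)-S(r,p)$ is positive for $r\neq p$, and is nondecreasing as $r$ moves away from $p$ along a ray.

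\paragraph*{Budgets and Shortest Paths}
A trader who moves the price from $q$ to $r$ receives $S(r,\omega)-S(q,\omega)$. The \emph{natural budget}~\cite{FS12} of this move is
\[
\nb(q,r)=\max_{\omega\in\Omega}\,[S(q,\omega)-S(r,\omega)].
\]
A trader with belief $p$ and budget $b$ maximizes $S(r,p)$ subject to $\nb(q,r)\le b$. By Lemma~\ref{lem:kkt} below, she has a unique optimal report $R(q,p,b)$. We call $b\mapsto R(q,p,b)$ the \emph{budget path} from $q$ to $p$.

\begin{definition}\label{def:sp}
A rule has the \textbf{shortest-path property} if there is a metric $d$ on $\Delta$ such that, for all $q,p\in\Delta$ and $0<b\le b'$, the reports $r=R(q,p,b)$ and $r'=R(q,p,b')$ satisfy
\[
d(q,r)+d(r,r')+d(r',p)=d(q,p).
\]
\end{definition}
The metric may depend on the rule, and need not be continuous or even measurable. With the Euclidean metric, the condition says that traders move in straight lines, which is the property considered in~\cite{FS12}.

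\section{A necessary condition for shortest paths}\label{sec:necessary}
Call a vector $v\ne0$ \emph{reversible at $z\in\Delta$} if $y=H(z)v$ is nonzero and the chord of $M$ through $z$ in direction $v$ runs from a point of $F(y)$ to a point of $F(-y)$. Informally, these are the directions in which a small trade is straight both ways. We will show that the shortest-path property forces reversible vectors to span $\R^k$ at a dense open set of prices.

If $d$ were a norm, the extreme points of its unit ball would supply such vectors, since a shortest path in an extreme direction must be straight. For an arbitrary metric, we build a cone to take the place of a face of the unit ball.

We begin with the optimality conditions (compare \cite[Lemma 3.1]{DDHP15}). Write $|\lambda|=\sum_\omega\lambda_\omega$.

\begin{lemma}\label{lem:kkt}
Let $b>0$ and $\sigma_\omega(r)=S(r,\omega)-S(q,\omega)+b$. There is a unique optimal report. It is the only $r\in\Delta$ for which some $\lambda\in\R^\Omega$ satisfies
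\begin{equation}\label{eq:kkt}
p-r=\sum_\omega\lambda_\omega(r-\omega),\qquad \lambda_\omega\ge0,\quad \sigma_\omega(r)\ge0,\quad\lambda_\omega\sigma_\omega(r)=0.
\end{equation}
Moreover $b|\lambda|\le D(p,q)$, the map $R$ is continuous for $b>0$, and $R(q,p,b)\to q$ as $b\to0$.
\end{lemma}
\begin{proof}
For $\lambda\ge0$, let $\Lambda(r,\lambda)=S(r,p)+\sum_\omega\lambda_\omega\sigma_\omega(r)$. By strict properness, its unique maximizer in $r$ is $r_\lambda=(p+\sum_\omega\lambda_\omega\omega)/(1+|\lambda|)\in\Delta$. The function $\lambda\mapsto\Lambda(r_\lambda,\lambda)$ has partial derivatives $\sigma_\omega(r_\lambda)$, and is at least $\Lambda(q,\lambda)=S(q,p)+b|\lambda|$. So it has a minimum over $\lambda\geq0$, where \eqref{eq:kkt} holds.

If $(r,\lambda)$ satisfies \eqref{eq:kkt} and $r'\ne r$ is affordable, then $S(r',p)\le\Lambda(r',\lambda)<\Lambda(r,\lambda)=S(r,p)$. So $r$ is the unique optimum. The inequality $\Lambda(q,\lambda)\le S(r,p)\le S(p,p)$ gives the bound on $|\lambda|$. Continuity follows because $\lambda$ is locally bounded and \eqref{eq:kkt} is preserved under limits. Finally, $D(q,r)\le\nb(q,r)\le b$, so $r\to q$ as $b\to0$.
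\end{proof}

If $r\ne p$, then $\lambda\ne0$ and $\nb(q,r)=b$. Thus a budget path is injective until it reaches $p$. The outcomes in which the trader loses $b$ are those of the proper face $F(s(r)-s(q))$, which we call the \emph{tight face}. By \eqref{eq:kkt}, the ray from $p$ through $r$ leaves $M$ in the tight face. If $M$ is given by facet inequalities $\ell(x)\ge0$, with each $\ell$ affine, it follows that
\begin{equation}\label{eq:mass}
1+|\lambda|=\max_\ell \ell(p)/\ell(r).
\end{equation}
This also holds when $r=p$, since then $\lambda=0$.

Let $E$ be a nonempty proper face of $M$. Following~\cite{DDHP15}, say that prices $x,x'$ lie on the same \emph{$E$-perpendicular} if $\aff(E\cup\{x\})=\aff(E\cup\{x'\})$ and $s(x)-s(x')$ is constant on $E$. These sets are the fibers of a continuously differentiable map $\pi_E$ into a manifold of dimension $(k-1-\dim E)+\dim E=k-1$. The kernel of its derivative at $x$ is
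\[
L_E(x)=\{w\in\spn(E-x): H(x)w\text{ is constant on }E\}.
\]
If $H(x)$ is positive definite, this is a line: it is the $H(x)$-orthogonal complement of $\spn(E-E)$ in $\spn(E-x)$. By the implicit function theorem, $x$ then has arbitrarily small neighborhoods in which the fibers of $\pi_E$ are arcs.

Call a price $z$ \emph{generic} if $H(z)$ is positive definite and every equality $L_E(z)=L_{E'}(z)$ that holds at $z$ holds throughout a neighborhood of $z$.

\begin{lemma}\label{lem:generic}
The generic prices form a dense open subset of $\Delta$.
\end{lemma}
\begin{proof}
Take any closed ball in $\Delta$, with center $x$. For small $\eta>0$, the function $D(\cdot,x)-\eta|\cdot-x|^2$ is positive on the boundary and zero at the center. So it has an interior minimum, at which $H$ is positive definite. Hence the open set $U$ on which $H$ is positive definite is dense. The generic prices are obtained by removing from $U$ the boundaries of the finitely many relatively closed sets $\{L_E=L_{E'}\}$, and these boundaries are nowhere dense.
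\end{proof}

Fix a generic $z$ for the rest of the section, and write $H=H(z)$. For $\beta>0$, let
\[
C_\beta=\{u:(\omega-z)\cdot Hu\ge-\beta\text{ for all }\omega\in\Omega\},
\]
and let $P_\beta$ be the nearest-point projection onto $C_\beta$ for the inner product $H$. Then $u=P_\beta(v)$ is characterized by $u\in C_\beta$ and
\begin{equation}\label{eq:lin}
v-u=\sum_\omega\mu_\omega(z-\omega),\qquad \mu\ge0,\qquad \mu_\omega=0\text{ unless }(\omega-z)\cdot Hu=-\beta.
\end{equation}
Any $v\neq0$ lies outside $C_\beta$ for small $\beta$, and then both $u$ and $v-u$ are nonzero.

The projection describes small trades near $z$. We need this description for whole families of trades. A \emph{$v$-shift} is a family of maps $f_\eps$, for small $\eps>0$, with two properties as $\eps\to0$:
\begin{itemize}
\item $f_\eps$ is defined on a ball about $z$ of radius $\rho_\eps$, where $\rho_\eps\to0$ and $\rho_\eps/\eps\to\infty$;
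\item the error $f_\eps(x)-x-\eps v$ has supremum $o(\eps)$ and Lipschitz constant $o(1)$.
\end{itemize}
After shrinking the balls, a $v$-shift composed with a $w$-shift is a $(v+w)$-shift. By the contraction principle, a $v$-shift has an inverse on the ball of half the radius, and this inverse is a $(-v)$-shift.

\begin{lemma}\label{lem:shift}
If $f_\eps$ is a $v$-shift and $\beta>0$, then $h_\eps(x)=R(x,f_\eps(x),\eps\beta)$ is a $P_\beta(v)$-shift.
\end{lemma}
\begin{proof}
Let $q$ be any point of the ball, depending on $\eps$. Put $p=f_\eps(q)$ and $r=h_\eps(q)$, with multipliers $\lambda$. Since $\eps\beta|\lambda|\le D(p,q)=O(\eps^2)$, we have $\lambda=O(\eps)$, and so $r-q=O(\eps)$. Also
\[
\sigma_\omega(r)=(\omega-z)\cdot H(r-q)+\eps\beta+o(\eps).
\]
By \eqref{eq:kkt}, every limit point $(u,\mu)$ of $(r-q,\lambda)/\eps$ therefore satisfies $u\in C_\beta$ and \eqref{eq:lin}. Thus $r-q=\eps P_\beta(v)+o(\eps)$, uniformly in $q$.

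For the Lipschitz bound, take a second point $q'$, with corresponding $p',r',\lambda'$. Write $\delta q=q'-q$, and similarly $\delta p$ and $\delta r$. Put $\eta=|\delta q|+|\delta r|$, so that $\delta p=\delta q+o(\eta)$. The affine function
\[
g(x)=S(r',x)-S(q',x)-S(r,x)+S(q,x)
\]
equals $(x-z)\cdot H(\delta r-\delta q)+o(\eta)$ uniformly on $M$. Hence $g(r)=o(\eta)$ and $\nabla g=H(\delta r-\delta q)+o(\eta)$. At an outcome, $g$ is the difference of the slacks $\sigma_\omega$ of the two trades. So \eqref{eq:kkt} gives
\[
0\ge\sum_\omega(\lambda'_\omega-\lambda_\omega)g(\omega)
=(|\lambda'|-|\lambda|)\,g(r)+\nabla g\cdot(\delta r-\delta p+|\lambda'|\,\delta r).
\]
By \eqref{eq:mass}, $|\lambda'|-|\lambda|=O(\eta)$. The right side is therefore $(\delta r-\delta q)\cdot H(\delta r-\delta q)+o(\eta^2)$. It follows that $|\delta r-\delta q|=o(\eta)$, and hence $|\delta r-\delta q|=o(|\delta q|)$.
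\end{proof}

Now suppose that the rule has the shortest-path property with metric $d$. For a base point $a\in\Delta$, we use the usual order of metric betweenness:
\[
x\preceq x'\quad\Longleftrightarrow\quad d(a,x)+d(x,x')=d(a,x').
\]
This is a partial order. If $x\preceq x'$ and $d(x,r)+d(r,r')+d(r',x')=d(x,x')$, the triangle inequality forces $x\preceq r\preceq r'\preceq x'$. Since $d$ is symmetric, this applies to budget paths in either direction:
\begin{equation}\label{eq:order}
\text{the budget path from $q$ to $p$ is increasing if $q\preceq p$, and decreasing if $q\succeq p$.}
\end{equation}

Let $K$ be the set of vectors $v$ for which some $v$-shift satisfies $x\preceq f_\eps(x)$ everywhere on its domain. Composing shifts and rescaling $\eps$ shows that $K$ is a convex cone. Taking inverses shows that $-K$ is the corresponding set for $\succeq$. Let $\overline K$ be the closure of $K$.

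\begin{lemma}\label{lem:split}
If $v\in\overline K$ and $\beta>0$, then $P_\beta(v)$ and $v-P_\beta(v)$ lie in $\overline K$. The same holds for $-\overline K$.
\end{lemma}
\begin{proof}
Let $f_\eps$ witness $v\in K$, and define $h_\eps$ as in Lemma~\ref{lem:shift}. By \eqref{eq:order}, $x\preceq h_\eps(x)\preceq f_\eps(x)$. So $h_\eps$ witnesses $P_\beta(v)\in K$, and $f_\eps\circ h_\eps^{-1}$ witnesses $v-P_\beta(v)\in K$. The claim passes to the closure because $P_\beta$ is continuous. For $-\overline K$, use $\succeq$.
\end{proof}

The next lemma is where we must do without continuity of $d$. An increasing sequence that almost returns to its start would not be a contradiction, so we produce one that returns exactly.

\begin{lemma}\label{lem:pointed}
The cone $\overline K$ contains no line.
\end{lemma}
\begin{proof}
Suppose that $v\ne0$ and $\pm v\in\overline K$. We will find an increasing and a decreasing budget path that traverse a common arc in the same direction.

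We first choose the arc. For $\beta>0$ with $v\notin C_\beta$, put $u_\beta=P_\beta(v)$ and $E_1=F(Hu_\beta)$. Let $E_0$ be the smallest face containing the point where the ray from $z$ in direction $u_\beta-v$ leaves $M$. By \eqref{eq:lin}, $E_0\subseteq E_1$. A small perturbation of a ray can only enlarge the smallest face containing its exit point, and a small perturbation of $y$ can only shrink $F(y)$. Fix $\beta$ to minimize $\dim E_1-\dim E_0$. Then a slightly larger $\beta'$ gives the same two faces.

The vector $w=u_{\beta'}-u_\beta$ is nonzero, because $C_\beta$ and $C_{\beta'}$ have disjoint boundaries. It lies in $\spn(E_0-z)$, and $Hw$ is constant on $E_1$. So $w$ spans $L_E(z)$ for every face $E$ with $E_0\subseteq E\subseteq E_1$. As $z$ is generic, these lines also agree at all nearby prices, and so $\pi_{E_0}$ is constant along the fiber arcs of each such $\pi_E$. Thus $z$ has a neighborhood $N$ in which the fibers of $\pi_{E_0}$ are arcs and
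\begin{equation}\label{eq:leaves}
\pi_E(x)=\pi_E(x')\ \Longrightarrow\ \pi_{E_0}(x)=\pi_{E_0}(x')\qquad(E_0\subseteq E\subseteq E_1).
\end{equation}
Let $\Gamma$ be the fiber arc of $\pi_{E_0}$ through $z$, and fix an outcome $\omega\in E_0$.

Now let $v'$ be close to $v$, and let $f_\eps$ be any $v'$-shift. The shift in Lemma~\ref{lem:shift} is invertible, so there is a $q$ such that $R(q,p,\eps\beta)=z$ for $p=f_\eps(q)$. Moreover $(z-q)/\eps\to P_\beta(v')$ and $(p-z)/\eps\to v'-P_\beta(v')$. Fix a small $\eps$, and let $b$ range over a small open interval around $\eps\beta$. Then $r=R(q,p,b)$ stays in $N$, the vector $(s(r)-s(q))/\eps$ stays close to $Hu_\beta$, and $(p-r)/\eps$ stays close to $v-u_\beta$. Hence $r\ne p$, and by the perturbation facts above the tight face $E$ satisfies $E_0\subseteq E\subseteq E_1$.

The face $E$ may vary with $b$, but it determines $\pi_E(r)$: we have $\aff(E\cup\{r\})=\aff(E\cup\{p\})$, and $s(r)-s(q)$ is constant on $E$. By \eqref{eq:leaves}, $\pi_{E_0}(r)$ takes finitely many values. Being continuous in $b$, it is constant. So this part of the path lies in $\Gamma$. It is continuous and injective, so it covers a neighborhood of $z$ in $\Gamma$. Along it, $S(r,\omega)=S(q,\omega)-b$. Hence every $z'\in\Gamma$ close enough to $z$ with $S(z',\omega)<S(z,\omega)$ comes after $z$ on the path, and such points exist arbitrarily close to $z$.

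Apply this once with a shift witnessing $v'\in K$, and once with a shift witnessing $v'\in-K$. In the first case $q\preceq p$, and in the second $q\succeq p$. Some $z'\ne z$ comes after $z$ on both paths. By \eqref{eq:order}, $z\preceq z'$ and $z\succeq z'$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:reversible}
If a rule has the shortest-path property, then at every generic price the reversible vectors span $\R^k$.
\end{theorem}
\begin{proof}
For any base point, $\overline K$ is a closed convex cone containing no line, so it is generated by its extreme rays. Let $v$ span an extreme ray, and take $\beta$ so small that $\pm v\notin C_\beta$. By Lemma~\ref{lem:split}, both $P_\beta(v)$ and $v-P_\beta(v)$ are positive multiples of $v$. Then \eqref{eq:lin} says that the ray from $z$ in direction $-v$ meets $F(Hv)$. Applying the same argument to $-v\in-\overline K$ shows that the opposite ray meets $F(-Hv)$. So $v$ is reversible, and $K$ lies in the span of the reversible vectors.

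Let $\omega$ be a vertex of $M$. Since $s$ is locally invertible at $z$, we can choose the base point $a$ so that $F(s(z)-s(a))=\{\omega\}$. Then $F(s(x)-s(a))=\{\omega\}$ for all $x$ near $z$. Put $f_\eps(x)=x+\eps(x-\omega)$, which is a $(z-\omega)$-shift. Lemma~\ref{lem:kkt}, with the single nonzero multiplier $\lambda_\omega=\eps$, gives $x=R(a,f_\eps(x),\nb(a,x))$. Thus $x\preceq f_\eps(x)$, and $z-\omega\in K$.

The span of the reversible vectors does not depend on $a$. It therefore contains $z-\omega$ for every vertex $\omega$, and is all of $\R^k$.
\end{proof}

\section{A characterization for unrestricted multi-outcome distributions}\label{sec:log}
In an unrestricted market, write $S_i(r)=S(r,e_i)$. A rule is \emph{logarithmic} if $S_i(r)=c\log r_i+a_i$ for constants $c>0$ and $a_i$. The bookmaker's measure from the introduction is, after taking logarithms, \emph{Hilbert's projective metric}
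\[
d_{\rm Hil}(x,x')=\log\max_{i,j}\frac{x'_i/x_i}{x'_j/x_j}.
\]
For $t\ge0$, let $x(t)$ be the distribution proportional to $\max(tq,p)$, where the maximum is coordinatewise. As $t$ falls from $\max_i p_i/q_i$ to $\min_i p_i/q_i$, the point $x(t)$ traces an arc from $q$ to $p$, and outside this range it is constant. This arc is the \emph{tropical segment} from $q$ to $p$.

\begin{lemma}\label{lem:tropical}
Tropical segments are shortest paths for $d_{\rm Hil}$. Under a logarithmic rule, every budget path traverses the tropical segment between its endpoints, in order.
\end{lemma}
\begin{proof}
Put $\theta_i=p_i/q_i$ and let $t\ge t'$. Up to factors independent of $i$, the coordinate ratios of the three steps $q\to x(t)\to x(t')\to p$ are
\[
\max(t,\theta_i),\qquad \frac{\max(t',\theta_i)}{\max(t,\theta_i)},\qquad\frac{\theta_i}{\max(t',\theta_i)}.
\]
Each is nondecreasing in $\theta_i$. So one pair $i,j$ attains the maximum in all three distances and in $d_{\rm Hil}(q,p)$, and the distances add up.

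For a logarithmic rule and $0<b<\nb(q,p)$, put $\alpha=e^{-b/c}$ and $\gamma=1/(1+|\lambda|)<1$. Condition \eqref{eq:kkt} says that $r_i=\gamma(p_i+\lambda_i)$ and $r_i\ge\alpha q_i$, with equality in the latter when $\lambda_i>0$. Hence
\begin{equation}\label{eq:max}
r=\max(\alpha q,\gamma p)=x(\alpha/\gamma).
\end{equation}
The condition $\sum_ir_i=1$ determines $\alpha$ as a nonincreasing function of $\gamma<1$. So as $b$ grows, $\alpha$ falls and $\gamma$ rises. For $b\ge\nb(q,p)$ the report is $p=x(0)$.
\end{proof}

\begin{theorem}\label{thm:log}
In an unrestricted market with $n\ge3$ outcomes, a strictly proper, continuously differentiable rule has the shortest-path property if and only if it is logarithmic.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:tropical} gives one direction. For the other, let $z$ be generic and let $v$ be reversible at $z$. The faces $F(-H(z)v)$ and $F(H(z)v)$ are disjoint, and a chord between them contains the full-support distribution $z$. Their vertex sets are therefore a nontrivial event $T$ and its complement. The chord joins the conditional distributions $z(\cdot\mid T^c)$ and $z(\cdot\mid T)$, so up to scale
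\[
v_i=z_i\,(1_T(i)-z(T)).
\]
Let $I_z(v,w)=\sum_iv_iw_i/z_i$ be the Fisher inner product on vectors with coordinate sum zero. Then $I_z(v,w)=\sum_{i\in T}w_i$. The linear form $w\mapsto w\cdot H(z)v$ is a multiple of this one, because $H(z)v$ is constant on each of the two faces. Thus $v$ is an eigenvector of $H(z)$ relative to $I_z$.

Eigenvectors with different eigenvalues are $I_z$-orthogonal. For reversible vectors $v,v'$ with events $T,T'$,
\[
I_z(v,v')=z(T\cap T')-z(T)z(T').
\]
This is a nonzero polynomial on $\Delta$, since a product of two nonconstant affine functions is not affine. So at a dense set of generic prices, no two reversible vectors are orthogonal, and all have the same eigenvalue. By Theorem~\ref{thm:reversible}, $H(z)$ is a multiple of $I_z$ at these prices. By continuity, $H(z)=c(z)I_z$ on all of $\Delta$.

The differential of $S_i$ is now $c(z)\,dz_i/z_i$. Use the coordinates $t_i=\log(z_i/z_n)$ for $i<n$, which range over $\R^{n-1}$. The differential of $S_i-S_n$ is $c\,dt_i$. So $S_i-S_n$ depends only on $t_i$, and so does its derivative $c$. As $n\geq3$, this holds for both $i=1$ and $i=2$, and $c$ is constant. Integrating gives $S_i(z)=c\log z_i+a_i$, and strict properness gives $c>0$.
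\end{proof}

\section{Results for multi-dimensional events}\label{sec:multi}
We return to a general outcome polytope $M$, and say that $M$ \emph{admits shortest paths} if some rule on it has the shortest-path property. This depends only on the affine type of $M$.

Suppose that the outcome lists the answers to several multiple-choice questions, and every combination of answers is possible. A price is then a list of marginal distributions, and $M$ is a product of simplices.

\begin{lemma}\label{lem:product}
On a product of simplices, a sum of logarithmic rules has the shortest-path property.
\end{lemma}
\begin{proof}
Let $0<b<\nb(q,p)$. By \eqref{eq:kkt}, $r=\gamma p+(1-\gamma)x$, where $\gamma<1$ and $x$ is in the tight face. That face is the product of the sets of worst-case distributions for the separate questions. So in question $j$ we have $r^j=\max(\alpha_jq^j,\gamma p^j)$, where $\alpha_j=\min_ir^j_i/q^j_i$.

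As before, each $\alpha_j$ is a nonincreasing function of $\gamma$. If $c_j$ is the coefficient of the $j$th logarithm, then $b=-\sum_jc_j\log\alpha_j$, so $\gamma$ rises with $b$. Each $r^j$ therefore traverses its tropical segment in order. Take $d$ to be the sum of the Hilbert metrics of the factors.
\end{proof}

In the other direction, Theorem~\ref{thm:reversible} restricts $M$ whatever the rule. The next proof shows that $M$ must be edge-antipodal in the sense of Talata~\cite{Tal99}.

\begin{lemma}\label{lem:faces}
If $M$ admits shortest paths, each two-dimensional face of $M$ is a triangle or a parallelogram.
\end{lemma}
\begin{proof}
For $y\ne0$, let $Q(y)=\conv(F(y)\cup F(-y))$. There are finitely many such sets. If $Q(y)$ has nonempty interior, the directions parallel to the two faces span a hyperplane, so the faces determine $y$ up to scale. Hence only finitely many unit vectors $y$ give a set $Q(y)$ with nonempty interior.

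Fix an edge of $M$. Choose generic prices $z$ converging to its midpoint and avoiding all the lower-dimensional sets $Q(y)$. At each such $z$, the vectors $H(z)v$ with $v$ reversible span $\R^k$. So there is a unit vector $y$, not constant on the edge, with $z\in Q(y)$. Some $y$ occurs infinitely often, and then $Q(y)$ contains the midpoint. As the edge is a face, both its endpoints must lie in $F(y)\cup F(-y)$. As $y$ is not constant on the edge, one lies in each.

Thus each two-dimensional face lies between two parallel lines through the ends of any one of its edges. Its interior angles at those ends sum to at most $\pi$. If it has $m$ edges, summing gives $2(m-2)\pi\le m\pi$, so $m\le4$. If $m=4$, all these inequalities are equalities, and the face is a parallelogram.
\end{proof}

A $k$-dimensional polytope is \emph{simple} if each vertex lies on exactly $k$ edges. Any two edges at a vertex then span a two-dimensional face. The following is an affine version of a known combinatorial fact (see~\cite{Wie15}), and we include a proof.

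\begin{lemma}\label{lem:simple}
A simple polytope $M$ whose two-dimensional faces are triangles and parallelograms is affinely equivalent to a product of simplices.
\end{lemma}
\begin{proof}
Given a vertex $v$, choose coordinates in which $v=0$ and its neighbors are $e_1,\dots,e_k$. Then $M$ lies in the nonnegative orthant. Write $i\sim j$ if $i=j$ or if the edges to $e_i$ and $e_j$ span a triangle. The neighbors of $e_i$ are $0$, the points $e_j$ with $j\sim i$ and $j\ne i$, and the points $e_i+e_j$ with $j\not\sim i$. The function $\sum_{j\sim i}x_j$ equals $1$ at $e_i$ and is at most $1$ at these neighbors, so it is at most $1$ on $M$.

It follows that $\sim$ is transitive: if $j\sim i\sim l$ and $j\not\sim l$, the vertex $e_j+e_l$ would violate this inequality. So these inequalities, together with $x\ge0$, define a product of simplices $\Pi_v\supseteq M$. It has the same edges as $M$ at $v$ and at each neighbor $v'$ of $v$.

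Let $t(v)$ count the triangular faces of $M$ at $v$. The product $\Pi_v$ has $t(v)$ triangular faces at each of its vertices. Those at $v'$ have all their vertices in $M$, so they are faces of $M$. Hence $t(v')\ge t(v)$, and by symmetry equality holds. So $M$ and $\Pi_v$ have the same edges and triangles at $v'$, which gives $\Pi_{v'}=\Pi_v$. Thus all the $\Pi_v$ are one polytope $\Pi$. The vertex set of $M$ is closed under adjacency in $\Pi$, so $M=\Pi$.
\end{proof}

Since every polygon is simple, the three lemmas give the following.

\begin{theorem}\label{thm:multi}
Consider strictly proper, continuously differentiable rules that are affine in the outcome. If one of them has the shortest-path property on $M$, then every two-dimensional face of $M$ is a triangle or a parallelogram. A simple polytope admits shortest paths if and only if it is affinely equivalent to a product of simplices. In particular, a polygon admits shortest paths if and only if it is a triangle or a parallelogram.
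\end{theorem}

For example, a market for the first two moments of a quantity $t$ has outcomes $(t,t^2)$. All of them are vertices, and no four points of a parabola form a parallelogram. So this market does not admit shortest paths if $t$ has four or more possible values.

\section{Prices reachable by a sequence of traders}\label{sec:hull}
Consider again an unrestricted market, and fix beliefs $p^1,\dots,p^m\in\Delta$. The market opens at $p^1$. Any finite number of traders then arrive, each holding one of these beliefs and an arbitrary positive budget, and each trades optimally. Let $X$ be the closure in $\Delta$ of the set of prices that can result. By continuity of $R$, a further trade from a point of $X$ stays in $X$.

The \emph{tropical convex hull} of the beliefs is
\[
\mathcal H=\{z\in\Delta: z=\max(\gamma_1p^1,\dots,\gamma_mp^m)\text{ for some }\gamma_1,\dots,\gamma_m\ge0\}.
\]
It is a continuous image of a simplex of weights, so it is compact and connected. We first show that, for any target in $\mathcal H$, some trader is willing to make progress towards it.

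\begin{lemma}\label{lem:progress}
Let $z\in\mathcal H$ and $q\in\Delta$, with $q\ne z$. For one of the beliefs $p$ and all small $b>0$, the report $r=R(q,p,b)$ satisfies $D(z,r)<D(z,q)$.
\end{lemma}
\begin{proof}
Let $J$ be the set of outcomes maximizing $z_i/q_i$; the maximum exceeds $1$. Pick $j\in J$. There are a belief $p$ and a weight $0<\gamma\le1$ with $\gamma p\le z$ and $\gamma p_j=z_j$. Then $p\ne q$, and
\[
\gamma p_i/q_i\le z_i/q_i\le z_j/q_j=\gamma p_j/q_j
\]
shows that every maximizer of $p_i/q_i$ lies in $J$.

For small $b$, the report $r$ is close to $q$ and different from it. So every maximizer of $p_i/r_i$ lies in $J$, and $z_i>r_i$ on $J$. By \eqref{eq:kkt}, an outcome with $\lambda_i=0$ maximizes $p_i/r_i$. Hence the payoff $g_i=S_i(r)-S_i(q)$ equals $-b$ outside $J$, and is at least $-b$ on $J$. Therefore
\[
D(z,q)-D(z,r)=z\cdot g=r\cdot g+\sum_{i\in J}(z_i-r_i)(g_i+b)\ge r\cdot g=D(r,q)>0.\qedhere
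\]
\end{proof}

\begin{theorem}\label{thm:hull}
In an unrestricted market, every strictly proper, continuously differentiable rule has $X\supseteq\mathcal H$. A logarithmic rule has $X=\mathcal H$. If $n\ge3$ and $X=\mathcal H$ for every pair of beliefs, then the rule is logarithmic.
\end{theorem}
\begin{proof}
Choose $\rho>0$ so that the closed $\rho$-neighborhood of $\mathcal H$ lies in $\Delta$. By compactness and monotonicity along rays, there is a $\delta>0$ such that $D(z,x)\ge\delta$ whenever $z\in\mathcal H$ and $|x-z|\ge\rho$. Suppose that $z\in\mathcal H$ and $D(z,x)<\delta$ for some $x\in X$. Then $D(z,\cdot)$ attains its minimum on $X$, and by Lemma~\ref{lem:progress} the minimizer is $z$. Thus $X\cap\mathcal H$ is open in $\mathcal H$. It is also closed and contains $p^1$, so it equals $\mathcal H$.

Under a logarithmic rule, \eqref{eq:max} shows that no trade leaves $\mathcal H$.

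Finally, suppose that $X=\mathcal H$ for every pair of beliefs. Each budget path then lies in the tropical segment between its endpoints. It is continuous, and injective until it arrives, so it traverses this arc in order. By Lemma~\ref{lem:tropical} the rule has the shortest-path property, and Theorem~\ref{thm:log} applies.
\end{proof}

\section{Discussion}\label{sec:discussion}
\paragraph{One budget at a time}
A weaker form of Definition~\ref{def:sp} asks only that $d(q,r)+d(r,p)=d(q,p)$ for each optimal report $r$. Theorems~\ref{thm:log} and~\ref{thm:multi} remain true for this form if $d$ is locally within constant factors of Euclidean distance. The comparison of two budgets was used only in Lemma~\ref{lem:pointed}, and for such metrics that lemma has a direct proof. If $v,w\in K$, composing their shifts gives $x\preceq x'\preceq x''$, and so $d(x,x')\le d(x,x'')$. Dividing by $\eps$ and taking limits gives $|v|\le C|v+w|$ for a constant $C$. Hence $\overline K$ contains no line.

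\paragraph{Aggregation}
Shortest paths for Hilbert's metric can branch, so different beliefs can still lead to the same trade. The loss of information found in~\cite{FS12} therefore persists under the logarithmic rule.

Theorem~\ref{thm:hull} also shows that agreement among traders need not be reflected in the price. Take outcomes $0,1,\dots,m$. Let belief $p^j$ give probability $1/2$ to outcome $0$, and nearly all the rest to outcome $j$. The hull contains a nearly uniform distribution. So under every rule in our class, some sequence of trades brings the price of outcome $0$ close to $1/(m+1)$, although every trader thinks it should be $1/2$.

\paragraph{Limitations and directions for future work}
We place no regularity condition on the metric, but Lemma~\ref{lem:shift} needs the rule to be continuously differentiable. We do not know whether Theorem~\ref{thm:log} holds for all continuous strictly proper rules. The symmetry of the metric is used in \eqref{eq:order}, and we have not classified the rules that have shortest paths for an asymmetric distance.

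For multi-dimensional events, our negative results concern rules that are affine in the outcome. They do not cover the more general combinatorial rules that become proper when beliefs are restricted, for instance to product distributions. For polytopes that are not simple, Theorem~\ref{thm:multi} gives only a necessary condition. It remains open which of them admit shortest paths.

\end{document}
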